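# Two-Way Partial AUC and Its Central Limit Theorem: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two-way partial AUC (two-way pAUC) measures the part of the area under a receiver operating characteristic (ROC) curve in which both the true positive rate (TPR) and the false positive rate (FPR) are acceptable. Yang, Lu, Lyu and Hu proved that its nonparametric estimator is asymptotically normal. Their proof, and a later one by the functional delta method, rely on empirical process theory and on the linearization of two sample quantiles. In this paper, a short proof is given that needs neither. A counting identity removes both quantiles and leaves two one-way areas, which are exchanged by swapping the samples. A single lemma, based on the variance of a binomial proportion, linearizes both areas. The ordinary central limit theorem then gives the original result with the original variance. All differentiability and positive-density conditions are dropped.

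**Keyword**: ROC curve; Partial area; Trimmed Mann–Whitney statistic; Placement value; Asymptotic normality.

## 1 Introduction

A diagnostic test is clinically useful only at thresholds where it detects enough diseased subjects and alarms few healthy ones. For this reason, Yang, Lu, Lyu and Hu (1) introduced two-way pAUC, the area under the ROC curve within the rectangle FPR $\le p_0$, TPR $\ge q_0$. They estimate it by a Mann–Whitney statistic in which each sample is trimmed at one of its own order statistics. Their main result, Theorem 4.1 of (1), states that this estimator is asymptotically normal with an explicit variance.

The difficulty lies in the two random trimming points. The proof in (1) uses five lemmas and more than forty numbered displays. It rests on a Donsker-class argument, the Bahadur representation of sample quantiles, and one-way expansions quoted from earlier work. Wechsung and Konietschke (2) gave the only other proof that we know, in a multivariate setting. They combine weak convergence of the empirical process with Hadamard differentiability of a functional built from the two quantile maps. They assume that both distributions have continuous positive densities near both trimming points, which the conditions of (1) do not imply. For one-way pAUC, see (3; 4).

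In this paper, we eliminate the trimming points before taking any limit. The number of observations below an order statistic is not random. Hence inclusion–exclusion turns the estimator into two one-way areas minus a constant, and each area is an average of a piecewise linear function of an empirical distribution function. The only probabilistic tools then required are Markov's inequality, bounded convergence, and the law of large numbers and central limit theorem for bounded i.i.d. variables.

The ingredients have precedents. The area identity (2.1) below is a rearrangement of a formula of Chaibub Neto, Yadav, Sieberts and Omberg (5), who used it for fast computation. The quantile-free form of a one-way area appears in Wang and Chang (6); see also (4; 7). It is a linear placement statistic in the sense of Orban and Wolfe (8). Splitting such a statistic into linear terms and remainders goes back to Chernoff and Savage (9). Our contribution is to combine these ideas into a complete elementary proof, which invokes no result of these papers.

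Section 2 explains the idea in terms of areas, and Section 3 fixes notation. The theorem is stated in Section 4 and discussed in Section 5. The whole proof is in the Supplementary Material at the end.

## 2 Graphical representation

The lines FPR $=p_0$ and TPR $=q_0$ cut the unit square into four rectangles. Suppose that the ROC curve meets the upper-left one, and let $A$ be the area under the curve in that rectangle. This is two-way pAUC. The curve divides the upper-right rectangle into a lower part of area $S_1$ and an upper part of area $S_2$. Therefore

$$A=(A+S_1)+S_2-(1-p_0)(1-q_0). \tag{2.1}$$

Here $A+S_1$ is the area below the curve and above the line TPR $=q_0$, so it does not involve $p_0$. Likewise, $S_2$ is the area above the curve and to the right of the line FPR $=p_0$, so it does not involve $q_0$. Exchanging the diseased and non-diseased populations turns an area of one kind into an area of the other. Thus only one kind has to be analyzed.

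## 3 Methodology

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent i.i.d. samples of the diseased and non-diseased scores $X$ and $Y$. Their distribution functions $F$ and $G$ are continuous, so we may discard the null event that two observations coincide. Write $F_m$ and $G_n$ for the empirical distribution functions, $N=m+n$, and $z_+=\max(z,0)$. Put

$$\alpha=1-p_0,\qquad \beta=1-q_0,\qquad a=G^{-1}(\alpha),\qquad b=F^{-1}(\beta).$$

The ROC curve meets the region of interest when $a\le b$, and two-way pAUC is then

$$U=P(a\le Y<X\le b)=\int_a^b(\beta-F)\,dG. \tag{3.1}$$

The estimator of (1) is

$$\hat U=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n I\{\hat a\le Y_j<X_i\le \hat b\},\qquad \hat a=Y_{(l)},\quad \hat b=X_{(k)}, \tag{3.2}$$

where the ranks $k$ and $l$ are obtained by rounding $m\beta$ and $n\alpha$. We use only that $|k-m\beta|\le1$ and $|l-n\alpha|\le1$, so every rounding convention is covered.

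The sample thresholds may fall in the wrong order. To allow for this, define

$$W=\frac1{mn}\sum_{i=1}^m\sum_{j=1}^n I\{\hat b<X_i<Y_j<\hat a\}, \tag{3.3}$$

which is zero whenever $\hat a\le\hat b$.

**Remark 3.1.** The estimator is also written in (1) as $\int_{\hat a}^{\hat b}\{F_m(\hat b)-F_m\}\,dG_n$. Up to an endpoint term of size at most $1/n$, this is $\hat U$ if a reversed range is read as empty, and $\hat U+W$ if the integral is oriented. We prove that $W=o_p(N^{-1/2})$, so the theorem holds under either reading.

## 4 Main Theorem

We impose one condition on each population.

**Assumption 4.1.** *$F$ is continuous, and $b$ is the only solution of $F(t)=\beta$.*

**Assumption 4.2.** *$G$ is continuous, and $a$ is the only solution of $G(t)=\alpha$.*

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold and that $a\le b$. Let $m,n\to\infty$ with $m/N\to\lambda\in(0,1)$. Then*

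$$\hat U-U=\int_a^b(G_n-G)\,dF-\int_a^b(F_m-F)\,dG+o_p(N^{-1/2}), \tag{4.1}$$

*and*

$$\sqrt{N}\,(\hat U-U)\xrightarrow{d}\mathcal N\Big(0,\ \frac{\sigma_3^2}{\lambda}+\frac{\sigma_4^2}{1-\lambda}\Big), \tag{4.2}$$

*where, with the subscripts used in (1),*

$$\sigma_3^2=F(a)\{G(b)-\alpha\}^2+\int_a^b\{G(b)-G\}^2\,dF-\Big(\int_a^bF\,dG\Big)^2,$$

$$\sigma_4^2=\alpha\{\beta-F(a)\}^2+\int_a^b(\beta-F)^2\,dG-\Big(\int_a^bG\,dF\Big)^2.$$

**Remark 4.1.** Our assumptions follow from parts (i) and (ii) of the corresponding assumptions in (1), namely unique quantiles and differentiability. Parts (iii) and (iv), which require second derivatives and positive densities at the quantiles, are not needed. In both papers, uniqueness forces $0<p_0,q_0<1$, because the set on which a distribution function equals $0$, or equals $1$, is empty or a half-line.

**Remark 4.2.** The condition $a\le b$ is implicit in (1), where the ROC curve is taken to pass through the region of interest. It cannot be omitted. For example, let $F=G$ be standard normal, $p_0=1/4$ and $q_0=3/4$, so that $a>b$. The probability in (3.1) is zero, and $\hat U=0$ with probability tending to one. Yet the displayed formulas give $\sigma_3^2=\sigma_4^2=1/12$. Reading both the parameter and the estimator as oriented integrals does not help, since the argument below then gives $1/24$ in place of $1/12$.

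## 5 Discussion

The variance in (4.2) contains no density. In (1) and (2), densities enter when the sample quantiles are linearized, and then cancel. In our proof they never enter, because Lemma S.1.1 replaces each sample quantile by its rank. Empirical process theory is also unnecessary, because $F_m$ is then evaluated only at the points $Y_j$, which are independent of it, and symmetrically for $G_n$. Pointwise second moments therefore suffice.

Expansion (4.1) applies directly to two classifiers measured on the same subjects. Subtracting their expansions leaves two independent means of bounded i.i.d. variables, so the difference of the two estimators is also asymptotically normal. The bootstrap variance estimator and the regression model of (1) are separate questions and are not treated here.

# Supplementary Material

Section S.1 proves two lemmas, and Section S.2 deduces Theorem 4.1. The hypotheses of the theorem are in force throughout.

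## S.1 Key Lemmas

**Lemma S.1.1.** *We have*

$$U=\int(\beta-F)_+\,dG+\int(\alpha-G)_+\,dF-\alpha\beta, \tag{S.1}$$

$$\hat U+W=\int(\beta-F_m)_+\,dG_n+\int(\alpha-G_n)_+\,dF_m-\alpha\beta+O(N^{-1}). \tag{S.2}$$

*Proof.* For all $s,t$ and all $x\ne y$,

$$I\{s\le y<x\le t\}+I\{t<x<y<s\}=I\{y<x\le t\}+I\{x<y<s\}-I\{x\le t\}I\{y<s\}.$$

Indeed, both sides equal $I\{x\le t\}I\{y\ge s\}$ if $y<x$, and both equal $I\{x>t\}I\{y<s\}$ if $x<y$.

Taking $(s,t)=(a,b)$ and integrating against $dF(x)\,dG(y)$ gives (S.1).

Now take $(s,t)=(\hat a,\hat b)$ and average over all pairs $(x,y)=(X_i,Y_j)$. Exactly $k$ of the $X_i$ are at most $\hat b$, and exactly $l-1$ of the $Y_j$ are below $\hat a$. Hence

$$\hat U+W=\int\Big(\frac km-F_m\Big)_+dG_n+\int\Big(\frac{l-1}n-G_n\Big)_+dF_m-\frac km\cdot\frac{l-1}n.$$

Replacing $k/m$ by $\beta$ and $(l-1)/n$ by $\alpha$ changes the right side by at most $2/m+4/n$. $\square$

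**Lemma S.1.2.** *We have*

$$\int(\beta-F_m)_+\,dG_n-\int(\beta-F)_+\,dG=L(b)+o_p(N^{-1/2}), \tag{S.3}$$

*where*

$$L(c)=\int_{-\infty}^c(G_n-G)\,dF-\int_{-\infty}^c(F_m-F)\,dG.$$

*Proof.* Define

$$D=(\beta-F_m)_+-(\beta-F)_+,\qquad r(t)=D(t)+\{F_m(t)-F(t)\}I\{t<b\}.$$

The left side of (S.3) is $\int(\beta-F)_+\,d(G_n-G)+\int D\,dG_n$. Since $\{\beta-F(y)\}_+=\int_{-\infty}^bI\{y\le t\}\,dF(t)$, Fubini's theorem turns the first of these integrals into $\int_{-\infty}^b(G_n-G)\,dF$. So the left side of (S.3) equals

$$L(b)+\int D\,d(G_n-G)+\int r\,dG.$$

We bound both remainders using the binomial estimate $\mathbb E\{F_m(t)-F(t)\}^2\le1/m$.

Given $X_1,\dots,X_m$, the first remainder is a centered mean of the $n$ i.i.d. variables $D(Y_j)$. As $|D|\le|F_m-F|$,

$$\mathbb E\Big\{\int D\,d(G_n-G)\Big\}^2\le\frac1n\int\mathbb E D^2\,dG\le\frac1{mn}.$$

For the second remainder, note that $r(t)=\{F_m(t)-\beta\}_+$ if $t<b$, and $r(t)=\{\beta-F_m(t)\}_+$ if $t\ge b$. In both cases,

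$$0\le r\le\big(|F_m-F|-|F-\beta|\big)_+.$$

Now $(z-\delta)_+\le\min(z,z^2/\delta)$ for $z\ge0$ and $\delta>0$, and $F(t)\ne\beta$ for $t\ne b$. Therefore

$$0\le\sqrt m\,\mathbb E\,r(t)\le\min\Big\{1,\ \frac1{\sqrt m\,|F(t)-\beta|}\Big\}\longrightarrow0\qquad\text{for every }t\ne b.$$

Since $G$ has no atom at $b$, bounded convergence gives $\sqrt m\,\mathbb E\int r\,dG\to0$. By Markov's inequality, both remainders are $o_p(N^{-1/2})$. $\square$

## S.2 Proof of Theorem 4.1

The proof of Lemma S.1.2 does not use $a\le b$, so we may exchange $(F,m,\beta,b)$ with $(G,n,\alpha,a)$. The exchange reverses the sign of $L$, and gives

$$\int(\alpha-G_n)_+\,dF_m-\int(\alpha-G)_+\,dF=-L(a)+o_p(N^{-1/2}). \tag{S.4}$$

Subtracting (S.1) from (S.2) and inserting (S.3) and (S.4), we obtain

$$\hat U+W-U=L(b)-L(a)+o_p(N^{-1/2}). \tag{S.5}$$

This is (4.1), provided that $W=o_p(N^{-1/2})$. There are two cases.

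- If $a<b$, fix $c\in(a,b)$, so that $G(c)>\alpha$ and $F(c)<\beta$. By the law of large numbers, $G_n(c)\ge l/n$ and $F_m(c)<k/m$ with probability tending to one. On that event $\hat a\le c<\hat b$, so $W=0$.
- If $a=b$, then $U=0$ and $L(b)=L(a)$. So (S.5) itself gives $0\le W\le\hat U+W=o_p(N^{-1/2})$.

Finally, put

$$\phi(x)=\int_a^bI\{x\le t\}\,dG(t),\qquad \psi(y)=\int_a^bI\{y\le t\}\,dF(t).$$

By Fubini's theorem, $\mathbb E\phi(X)=\int_a^bF\,dG$ and $\mathbb E\psi(Y)=\int_a^bG\,dF$. Thus (4.1) reads

$$\hat U-U=\frac1n\sum_{j=1}^n\{\psi(Y_j)-\mathbb E\psi(Y)\}-\frac1m\sum_{i=1}^m\{\phi(X_i)-\mathbb E\phi(X)\}+o_p(N^{-1/2}).$$

The two sums are independent, and each has bounded i.i.d. terms. By the central limit theorem and Slutsky's lemma, $\sqrt N(\hat U-U)$ converges in distribution to a centered normal law with variance

$$\frac{\operatorname{Var}\phi(X)}{\lambda}+\frac{\operatorname{Var}\psi(Y)}{1-\lambda}.$$

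The two functions take the following values.

| | $t\le a$ | $a<t\le b$ | $t>b$ |
|---|---|---|---|
| $\phi(t)$ | $G(b)-\alpha$ | $G(b)-G(t)$ | $0$ |
| $\psi(t)$ | $\beta-F(a)$ | $\beta-F(t)$ | $0$ |

Integrating $\phi^2$ against $dF$ and $\psi^2$ against $dG$, and subtracting the squared means, gives $\operatorname{Var}\phi(X)=\sigma_3^2$ and $\operatorname{Var}\psi(Y)=\sigma_4^2$. This proves (4.2). $\blacksquare$
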